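# Reynolds Networks with a Bounded Number of Colors Are Universal for Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a network over a group makes it equivariant, and a Reynolds design is a subset of the group that gives the same average. Sannai, Kawano and Kumagai conjectured that the amount of symmetry breaking needed for universality, measured by their Reynolds dimension, is independent of the number $n$ of vertices. In that form the statement fails, because a linear number of vertices must be marked. In this paper, we show that the number of *different* marks is independent of $n$. Our main theorem states that every graph, with arbitrary directions, weights and features, has a vertex coloring with a bounded number of colors after which the two-dimensional Weisfeiler–Leman algorithm identifies it up to isomorphism. Without the coloring, dimension $\Omega(n)$ is necessary. It follows that a second-order graph network, averaged once over Reynolds designs given by Young diagrams with a bounded number of rows, is exactly equivariant and universal. Equivalently, a constant number of random bits per vertex gives universality in expectation, with no need for unique identifiers.

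## 1 Introduction

A multilayer perceptron (MLP) approximates any continuous function, but a model for graphs should also be unaffected by the numbering of the vertices. These two requirements are hard to meet together. The standard equivariant networks are no stronger than the Weisfeiler–Leman (WL) algorithm of some fixed dimension, and Cai et al. (1992) showed that dimension $\Omega(n)$ is needed to distinguish all graphs on $n$ vertices.

Another approach is to let a network break the symmetry and then restore it with the Reynolds operator, the average over $S_n$. Sannai et al. (2021) observed that if the network breaks only a little symmetry, a small subset of $S_n$ gives the same average. They called this subset a Reynolds design and the resulting models ReyNets. Their Reynolds dimension is the least $d$ such that averages of polynomials in $d$ fixed input entries generate the invariant polynomials. Their Conjecture 1 says that $d$ is independent of $n$ for large $n$.

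The graphs of Cai et al. rule this out, since $d$ entries of a matrix involve at most $2d$ vertices. However, the question behind the conjecture remains: can a bounded amount of symmetry breaking, followed by one average, give a universal model?

Our starting point is to measure symmetry breaking by the number of rows of a Young diagram. Marking $D$ vertices individually corresponds to the diagram $(n-D,1,\dots,1)$, and giving every vertex its own identifier corresponds to $(1,\dots,1)$. A general diagram with $k$ rows corresponds to a coloring with $k$ colors. Such a coloring can mark every vertex, but it gives each vertex only $\log_2 k$ bits.

We prove that a constant $k$ is enough.

- Every graph has a $k$-coloring after which 2-WL identifies it (Theorem 5).
- Every graph is defined by a sentence with a bounded number of set quantifiers followed by three-variable counting logic (Corollary 6).
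- Second-order networks averaged over all $k$-colorings are universal (Theorem 12).

The coloring cannot work simply by making all vertices distinguishable, since most vertices of a large complete graph remain interchangeable under any $k$-coloring. A graph can also contain arbitrarily many nested levels of regularity, and all of them have to share the same few bits. We show that each level can either be resolved by sums of colors or be split into independent pieces. We then show that one coloring resolves all levels at once.

These results concern expressive power. Our constant is large and is not optimized, and the exact average has $k^n$ terms. Section 6 shows that exponential size is unavoidable for designs of this kind.

## 2 Previous Work

**Equivariance by averaging.** Relational pooling (Murphy et al., 2019) averages a graph network over all assignments of identifiers. Dasoulas et al. (2020) give different colors to vertices with equal attributes. Random node features serve the same purpose (Sato et al., 2021; Abboud et al., 2021; Gonon et al., 2026). The universality proofs for such models that we know of use an alphabet that grows with $n$ or is continuous. Models that mark boundedly many vertices are limited by WL of bounded dimension (Qian et al., 2022).

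**Universality.** Networks with hidden tensors of unbounded order are universal (Maron et al., 2019b; Keriven & Peyré, 2019). The WL dimension needed for all graphs is linear in $n$: it is $\Omega(n)$ by Cai et al. (1992) and at most $0.15n+o(n)$ by Schneider & Schweitzer (2024). Second-order networks with matrix multiplication have the power of 2-WL (Maron et al., 2019a), and we use them as our base model. The passage from separation to approximation follows Chen et al. (2019) and Azizian & Lelarge (2021).

**Symmetry breaking.** The distinguishing number (Albertson & Collins, 1996) is the number of colors needed to destroy all automorphisms, and it is unbounded. Duyan et al. (2018) estimate it for transitive groups by coloring along block systems. We borrow that strategy, but we have no group to work with, since the regularity seen by WL need not come from automorphisms. Alternating refinement with a decomposition into components goes back to the isomorphism algorithm of Goldberg (1983). For primitive coherent configurations we use a theorem of Babai (1981). To our knowledge, no bound independent of $n$ was known for the number of colors in Theorem 5.

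## 3 Colorings and Reynolds Designs

In this section, we fix the notation and relate colorings to Reynolds designs.

A *graph* on a finite nonempty set $\Omega$ is a tuple $Z=(Z_1,\dots,Z_a)$ of real $\Omega\times\Omega$ matrices, called channels. An isomorphism is a bijection of vertices that preserves every channel. We write $Z[B]$ for the restriction of $Z$ to $B\subseteq\Omega$. A *$k$-coloring* is any map $c:\Omega\to[k]$, and $(Z,c)$ denotes $Z$ with the extra channel $\operatorname{diag}(c)$. The symbols $I$, $J$ and $\circ$ denote the identity matrix, the all-ones matrix and the entrywise product.

**Definition 1 (Term).** A *term* is an expression built from the channels, $I$ and $J$ by three operations: matrix product, transposition, and entrywise application of an arbitrary function $\mathbb R^r\to\mathbb R$ to $r$ terms.

A term can be evaluated on graphs of every size, and it is equivariant.

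**Definition 2 (Recognizable Graph).** A graph $Z$ is *recognizable* if there is a term $T$ such that, for every graph $Y$ with the same number of channels, $T(Y)=J$ if $Y\cong Z$ and $T(Y)=0$ otherwise.

Recall that 2-WL first labels each pair $(u,v)$ by $Z(u,v)$, $Z(v,u)$ and whether $u=v$. It then repeatedly appends to the label $\chi(u,v)$ the multiset of pairs $(\chi(u,w),\chi(w,v))$ with $w\in\Omega$. By induction on terms, the $(u,v)$ entry of a term is a function of $\chi(u,v)$ after sufficiently many rounds (cf. Geerts, 2021). Hence 2-WL *identifies* every recognizable graph, that is, distinguishes it from every non-isomorphic graph.

**Definition 3 (Reynolds Design; Sannai et al., 2021).** For a nonempty set $H\subseteq S_n$, put
$$\tau_H f(X)=\frac1{|H|}\sum_{g\in H}g^{-1}\cdot f(g\cdot X).$$
The set $H$ is a *Reynolds design* of $f$ if $\tau_Hf=\tau_{S_n}f$.

**Proposition 4.** *Let $T$ be a term, let $c\in[k]^n$, and put $f(X)=T(X,c)$. Choose $H\subseteq S_n$ so that $g\mapsto g^{-1}\cdot c$ is a bijection from $H$ onto the orbit of $c$. Then $H$ is a Reynolds design of $f$, and $\tau_Hf(X)$ is the mean of $T(X,c')$ over all $c'$ in this orbit.*

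*Proof.* Equivariance gives $g^{-1}\cdot T(g\cdot X,c)=T(X,g^{-1}\cdot c)$. As $g$ runs over $S_n$, each member of the orbit occurs equally often. ∎

The sizes of the color classes of $c$ form a Young diagram with at most $k$ rows. The mean over all $k$-colorings is therefore a convex combination of Reynolds operators with designs of this kind.

## 4 Identification Theorem for Colored Graphs

In this section, we state and prove the main theorem.

**Theorem 5 (Identification Theorem).** *There is an absolute constant $k$ such that every graph $Z$ has a $k$-coloring $c$ for which $(Z,c)$ is recognizable. In particular, 2-WL identifies $(Z,c)$. One can take $k=2^{704}$.*

**Corollary 6.**

1. *A graph $Z$ is determined up to isomorphism by the set of outputs of 2-WL on its $k$-colorings.*
2. *Every finite simple graph is defined up to isomorphism by a sentence $\exists S_1\cdots\exists S_{704}\,\varphi$. Here the $S_i$ range over sets of vertices, and $\varphi$ is a first-order formula with counting quantifiers and three variables.*

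*Proof.* Take $c$ from Theorem 5. If 2-WL does not distinguish $(Y,d)$ from $(Z,c)$, then $Y\cong Z$, which proves the first part. A structure identified by 2-WL is defined by a three-variable counting sentence (Cai et al., 1992). Encoding $c$ by its $704$ bits proves the second part. ∎

### 4.1 Proof of Theorem 5

We use the language of coherent configurations (see Chen & Ponomarenko, 2019). For a fixed graph $Z$, the values of all terms form an algebra $\mathcal A(Z)$. This algebra is closed under entrywise functions, so it is spanned by the $0/1$ matrices of a partition of $\Omega\times\Omega$. We call the members of this partition *classes*, and we call the equivalence classes of an equivalence relation its *parts*.

We identify a relation with its $0/1$ matrix, and a set of vertices with its diagonal $0/1$ matrix. Either is *definable* if this matrix lies in $\mathcal A(Z)$. Definable relations are closed under Boolean operations, transposition, composition and transitive closure.

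The minimal nonempty definable sets of vertices are the *fibers*. Every class lies in a product $O\times O'$ of two fibers, and the diagonal of a fiber is a class. A nonempty definable subset of $O\times O'$ is *biregular*: its row sums are constant and positive on $O$, and its column sums are constant and positive on $O'$.

**Lemma 7 (Expansion and Gluing).**

1. *Let $Z^+$ be $Z$ with extra channels taken from $\mathcal A(Z)$. If $Z^+$ is recognizable, then so is $Z$.*
2. *Suppose that one channel of $Z$ is an equivalence relation $E$, and that $Z(u,v)=g(Z(u,u),Z(v,v))$ for some function $g$ and all $(u,v)\notin E$. If $Z[B]$ is recognizable for every part $B$ of $E$, then so is $Z$.*

*Proof.* (1) For any graph $Y$, define $Y^+$ by the same terms that define the extra channels of $Z^+$. Then $Y\cong Z$ if and only if $Y^+\cong Z^+$. Substitute these terms into the term that recognizes $Z^+$.

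(2) A term can test finitely many entrywise conditions on other terms: form the $0/1$ matrix $V$ of violations and apply the indicator function of $0$ to $JVJ$. In this way we test that the channel $E$ of the input $Y$ is an equivalence relation. We also test the rule $g$, since $(I\circ Y_\alpha)J$ and $J(I\circ Y_\alpha)$ have entries $Y_\alpha(u,u)$ and $Y_\alpha(v,v)$ at $(u,v)$.

For a term $T$, obtain $T^E$ by replacing $J$ with $E$, and by multiplying every channel and every result of an entrywise function entrywise by $E$. Then $T^E(Y)$ is block diagonal with blocks $T(Y[B])$. If $T$ recognizes one of the graphs $Z[B]$, the trace of $T^E(Y)$ counts the vertices of $Y$ in parts of that isomorphism type. We test that these counts, and the total number of vertices, are the same as in $Z$.

If all tests succeed, the parts of $Z$ can be matched with isomorphic parts of $Y$. The union of these isomorphisms preserves diagonal entries, so by the rule $g$ it preserves all entries. ∎

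Next, we describe the conditions that the coloring will satisfy. Put
$$q=2^{256},\qquad M=4q .$$

**Definition 8 (Plan).** A *node* is a set $O\subseteq\Omega$ with a partition into $m\ge2$ *blocks* of a common size $b$. We use two kinds of nodes.

- A *narrow* node satisfies $m\le Mb^{32}$.
- A *wide* node satisfies $|O|\ge M$ and carries at most $|O|^6$ vectors $f\in\mathbb R^O$, called *tests*. The support of each test meets at least $|O|^{1/16}$ blocks.

A *plan* is a collection of narrow and wide nodes such that any two are disjoint or one lies inside a block of the other.

Our colorings are pairs $c=(y,z)$ with $y:\Omega\to\{0,\dots,127\}^{64}$ and $z:\Omega\to\{0,1\}^{256}$, so there are $2^{704}$ colors. Such a coloring *meets* the plan if both of the following hold.

- In every narrow node, the block sums $\sum_{u\in B}y(u)$ are pairwise distinct.
- In every wide node, $z$ *passes* every test, that is, $\sum_{w\in O}f(w)z(w)\ne0$.

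**Lemma 9 (Realization).** *Every plan is met by some coloring.*

The proof is in Appendix A. The structural part of the argument is the next lemma, which is proved in Section 4.2.

**Lemma 10 (Dichotomy).** *Let $Z$ be a graph with at least two vertices. Then one of the following holds.*

**(A)** *There is a plan with one or two nodes, each of which is a fiber of $Z$, such that all their blocks are definable in $(Z,c)$ whenever $c$ meets the plan.*

**(B)** *There is a definable equivalence relation $E$ on $\Omega$ with at least two parts such that, for all fibers $O$ and $O'$, the pairs in $(O\times O')\setminus E$ lie in a single class.*

We now prove Theorem 5. By Lemma 9, it suffices to prove the following claim.

> Every graph $Z$ has a plan, each node of which lies inside a fiber of $Z$, such that $(Z,c)$ is recognizable whenever $c$ meets the plan.

We use induction on $|\Omega|$ and, for fixed $|\Omega|$, downward induction on the number of fibers. For one vertex the empty plan works. Otherwise we apply Lemma 10.

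In case (A), let $Z'$ be $Z$ with the diagonal matrices of the blocks added as channels. It has more fibers than $Z$, so it has a plan as in the claim. Each fiber of $Z'$ lies inside a block of one of the nodes from (A) or is disjoint from these nodes. Hence adding these nodes gives a plan. If $c$ meets it, then $(Z',c)$ is recognizable, and the added channels lie in $\mathcal A(Z,c)$. By Lemma 7(1), $(Z,c)$ is recognizable.

In case (B), let $Z^+$ be $Z$ with $E$ and the diagonal matrices of the fibers added as channels. Apply the induction hypothesis to $Z^+[B]$ for each part $B$ of $E$, and take the union of the plans. Each of its nodes lies inside a fiber of $Z$. Suppose that $c$ meets this plan. Outside $E$, an entry of $(Z^+,c)$ depends only on the fibers of its two vertices, and these are recorded on the diagonal. So $(Z^+,c)$ is recognizable by Lemma 7(2), and $(Z,c)$ is recognizable by Lemma 7(1). ∎

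### 4.2 Proof of Lemma 10

A *block system* on a fiber is a definable equivalence relation on it with at least two parts. By biregularity its parts have equal size, so it gives a node.

**Step 1: narrow block systems.** Suppose that some block system $E_0$ is narrow. The coordinates of the block sums of $y$ are the row sums of the matrices $E_0\operatorname{diag}(y_j)\in\mathcal A(Z,c)$. If the block sums are distinct, each block is therefore definable, and (A) holds.

From now on, we assume that no block system is narrow. On each fiber $O$ with $|O|\ge2$, choose a block system $E_O$ that is maximal under inclusion. One exists because equality is a block system. The word "block" now refers to the parts of $E_O$. Their number $m$ and size $b$ satisfy
$$m-1\ge Mb^{32}.\tag{1}$$
For a second fiber $O'$ we write $m'$ and $b'$.

**Step 2: tests.** Fix a matrix $W\in\mathcal A(Z)$ that takes different values on different classes. For fibers $O,O'$ and vertices $u,v\in O$, define $f_{uv}\in\mathbb R^{O'}$ by
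$$f_{uv}(w)=W(u,w)-W(v,w).$$
The *tests for $O$ on $O'$* are the vectors $f_{uv}$ with $u$ and $v$ in different blocks. There are at most $|O|^2$ of them.

Suppose that $z$ passes these tests. Then $\sigma(u)=\sum_{w\in O'}W(u,w)z(w)$ never takes the same value in two different blocks of $O$. The level sets of $\sigma$ in $O$ are definable in $(Z,c)$, and each block is a union of them. So every block of $O$ is definable in $(Z,c)$.

The images of the classes in $O\times O$ on pairs of blocks form the quotient coherent configuration, which is primitive because $E_O$ is maximal. We use the following theorem of Babai (1981).

> In a primitive coherent configuration on $m$ points with at least three classes, for any distinct points $i,j$ there are at least $(\sqrt m-1)/2$ points $h$ such that $(i,h)$ and $(j,h)$ lie in different classes.

Suppose that the quotient of some fiber $O$ has at least three classes. Then the support of each test for $O$ on $O$ meets at least $(\sqrt m-1)/2$ blocks. By (1), we have $M\le|O|\le m^2$, so this number is at least $|O|^{1/16}$. Thus $O$ becomes a wide node, and (A) holds.

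We may therefore assume that every quotient has two classes. Call a class contained in $(O\times O)\setminus E_O$ a *cross class*. Our assumption says that
$$\text{every cross class of } O \text{ meets } B_i\times B_j \text{ for all distinct blocks } B_i,B_j \text{ of } O.\tag{2}$$

**Step 3: cross classes are dense and connected.** By (2), a cross class $R$ has at least $m(m-1)$ pairs. Its row sums are therefore at least
$$\frac{m-1}{b}\ge\frac{|O|}{2b^2}.\tag{3}$$
In the undirected graph $R\cup R^\top$, every closed neighborhood has at least $m/b=|O|/b^2$ vertices. So there are at most $b^2$ components, each of size at least $m/b\ge b$. Two or more components would form a narrow block system, so this graph is connected. Along a shortest path, the closed neighborhoods of every third vertex are disjoint. Hence its diameter is less than $3b^2$.

In particular, no block system contains a cross class. Thus every block system on $O$ is contained in $E_O$.

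**Step 4: linked fibers have comparable sizes.** Call fibers $O$ and $O'$ *linked* if $O\times O'$ is not a single class. We allow $O=O'$. By biregularity, linked fibers have at least two vertices each. We show that they satisfy
$$|O'|^2\ge m-1.\tag{4}$$

We first prove a gap for ranks, using the argument behind the absolute bound for equiangular lines (Lemmens & Seidel, 1973).

> If $G\in\mathcal A(Z)$ is positive semidefinite, is supported on $O\times O$, and has rank $r$, then $r\le b$ or $r^2\ge m-1$.

Write $G(u,v)=\langle x_u,x_v\rangle$ with vectors $x_u$ that span $\mathbb R^r$, and put $P_i=\sum_{u\in B_i}x_ux_u^\top$. The trace inner product $\langle P_i,P_j\rangle$ is the value of $E_O(G\circ G)E_O$ on $B_i\times B_j$. This matrix lies in $\mathcal A(Z)$, so by (2) the value depends only on whether $i=j$. Thus the Gram matrix of the $P_i$ has the form $\alpha I+\alpha'J$. If $\alpha\neq0$, its rank is at least $m-1$, and so $r^2\ge m-1$. If $\alpha=0$, all the $P_i$ are equal, and $r=\operatorname{rank}\sum_iP_i=\operatorname{rank}P_1\le b$. This proves the gap.

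Now suppose that (4) fails. Take a class $R\subsetneq O\times O'$ with row sums $\rho$, and put $G=RR^\top/\rho$. Its rank is at most $|O'|$, and hence at most $b$ by the gap.

The entrywise powers $G^{\circ j}$ are positive semidefinite and lie in $\mathcal A(Z)$. If $G^{\circ j}$ has rank at most $b$, then $G^{\circ(j+1)}$ has rank at most $b^2$. Since $b^4<m-1$, the gap improves this bound to $b$. So all these powers have rank at most $b$.

The entries of $G$ on $O\times O$ lie in $[0,1]$, and they equal $1$ exactly when the two rows of $R$ are equal. Hence $G^{\circ j}$ converges to the definable equivalence relation "equal rows of $R$" on $O$. The limit has rank at most $b$, so this relation has at most $b$ parts. It has at least two parts, because $R$ is biregular and $R\ne O\times O'$. It is therefore a narrow block system, a contradiction. This proves (4).

Put $N=\min(|O|,|O'|)$. Applying (1) and (4) in both directions gives $Mb^{32}\le m-1\le N^2$, and likewise for $m'$ and $b'$. Therefore
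$$N\ge M,\qquad b,b'\le N^{1/16},\qquad |O|,|O'|\le N^3.\tag{5}$$

**Step 5: linked fibers give wide nodes or are matched.** Let $O$ and $O'$ be linked. Suppose first that every test for $O$ on $O'$, and every test for $O'$ on $O$, has support of size at least $N^{1/4}$. By (5), each support meets at least
$$N^{3/16}\ge\max(|O|,|O'|)^{1/16}$$
blocks, and each of the two fibers carries at most $N^6$ tests. So $O$ and $O'$ become wide nodes, or a single wide node if $O=O'$. By Step 2, (A) holds.

Otherwise, after exchanging $O$ and $O'$ if necessary, some test for $O$ on $O'$ has smaller support. For $u,v\in O$, let $d(u,v)$ be the size of the support of $f_{uv}$. Then
$$d(u,v)=|O'|-\sum_R(RR^\top)(u,v),$$
where $R$ runs over the classes in $O\times O'$. So $d$ is constant on classes, and $d<N^{1/4}$ on a whole cross class. Since $d$ satisfies the triangle inequality, Step 3 gives
$$d(u,v)\le D:=3b^2N^{1/4}\qquad\text{for all }u,v\in O.$$

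Let $p_R=|R|/(|O||O'|)$. By biregularity, the mean of $d$ over $O\times O$ equals $|O'|(1-\sum_Rp_R^2)$, which is at least $|O'|(1-\max_Rp_R)$. Let $S$ be the complement in $O\times O'$ of a largest class. Then $S$ is nonempty and biregular, and its density $\eta$ is at most $D/|O'|$.

Consider the definable relation "$u$ and $v$ have a common $S$-neighbor" on $O$. Its row sums are at most
$$\eta|O'|\cdot\eta|O|\le\frac{D^2|O|}{N}=\frac{9b^4|O|}{N^{1/2}}<\frac{|O|}{2b^2}.$$
The last inequality holds because $18b^6\le18N^{3/8}<N^{1/2}$ by (5). By (3), this relation contains no cross class. Hence the $S$-neighbors of each $w\in O'$ lie in a single block $\pi(w)$ of $O$.

The map $\pi$ is onto the blocks of $O$, because $S$ has no zero row. The relation $\pi(w)=\pi(w')$ is the support of $S^\top E_OS$, so it is a block system on $O'$. By Step 3, it is contained in $E_{O'}$. Thus each set $\pi^{-1}(B)$ lies in one block of $O'$, and we obtain a surjection from the blocks of $O$ to the blocks of $O'$.

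Merging the blocks of $O$ that have the same image gives the support of $E_OSE_{O'}S^\top E_O$. This is a block system containing $E_O$, so it equals $E_O$. The surjection is therefore a bijection.

Call a definable relation a *matching* if it has the form $\bigcup_iB_i\times B_i'$ for a bijection $B_i\mapsto B_i'$ between the blocks of two fibers. We have shown that the support of $E_OSE_{O'}$ is a matching. It contains $S$, so the pairs of $O\times O'$ outside it lie in a single class.

**Step 6: the decomposition.** If (A) does not hold, the conclusion of Step 5 applies to every linked pair. Transposes and compositions of matchings are matchings. So the union $E$ of the diagonal and all matchings is a definable equivalence relation on $\Omega$.

A matching from $O$ to itself has row sums $b<(m-1)/b$. By (3) it contains no cross class, so it equals $E_O$. Hence different blocks of a fiber lie in different parts of $E$. If all fibers are singletons, then $E$ is equality. In both cases $E$ has at least two parts.

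Finally, the pairs in $(O\times O')\setminus E$ lie in a single class. This follows from Step 5 if $O$ and $O'$ are linked, and from the definition if they are not. Thus (B) holds. ∎

## 5 Colored ReyNets and Universality

In this section, we build models from Theorem 5. A *base network* $\mathcal N$ is a finite tuple of terms in which every entrywise function is a ReLU MLP. This is the matrix multiplication architecture of Maron et al. (2019a), together with transposition. Each layer costs $O(n^3)$ operations.

**Definition 11 (Colored Reynolds Networks).** An *equivariant ReyNet with $k$ colors* is a map $\mathcal E:\mathbb R^{n^2\times a}\to\mathbb R^{n^2\times a'}$ of the form
$$\mathcal E(X)=\mathcal M\Big(\frac1{k^n}\sum_{c\in[k]^n}\mathcal N(X,c)\Big),$$
where $\mathcal N$ is a base network and $\mathcal M$ is an MLP applied entrywise. An *invariant ReyNet with $k$ colors* is such a map followed by the mean over the $n^2$ positions.

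These models are continuous and exactly equivariant or invariant for all values of the parameters. The same parameters define a model for every $n$. By Proposition 4, the average uses only Reynolds designs whose Young diagrams have at most $k$ rows. It is also the expectation of $\mathcal N(X,c)$ when the vertices receive independent uniform colors.

**Theorem 12 (Universality).** *Let $k=2^{706}$. For all $n,a,a'$, every continuous equivariant map $F:\mathbb R^{n^2\times a}\to\mathbb R^{n^2\times a'}$ can be approximated uniformly on any compact set by equivariant ReyNets with $k$ colors. Likewise, every continuous invariant map $\mathbb R^{n^2\times a}\to\mathbb R^{a'}$ can be approximated uniformly on any compact set by invariant ReyNets with $k$ colors.*

The proof is in Appendix B. Outputs on vertices are included as diagonal matrices. As usual, the width and depth depend on $n$, the target and the accuracy. The number of colors and the tensor order depend on none of these.

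## 6 Limits of Further Reduction

One may ask whether 2-WL can be replaced by 1-WL in Theorem 5, or whether it suffices to color only a few vertices. Neither is possible.

**Proposition 13.**

1. *For every $k$, some graph has no $k$-coloring that is identified by 1-WL.*
2. *There is $\varepsilon>0$ such that the following holds for all large $n$ and all $k$. If the average in Definition 11 is restricted to colorings in which one color covers all but at most $\varepsilon n$ vertices, then the model is not universal.*

*Proof.* (1) Among $k^3+1$ disjoint triangles, two are colored alike. Replace these two by a hexagon on which their three colors repeat. The new graph is not isomorphic to the old one, and 1-WL does not distinguish them.

(2) By Cai et al. (1992), there is $\varepsilon>0$ with the following property. For large $n$ and $s=\lfloor\varepsilon n\rfloor$, some two non-isomorphic graphs on $n$ vertices satisfy the same counting sentences with $s+3$ variables.

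Hold the exceptional vertices of a coloring in $s$ variables. The $(i,j)$ entry of $\mathcal N(X,c)$ is then determined by the colors used and by the counting formulas with $s+3$ variables that these vertices and $i,j$ satisfy. After summing over the exceptional vertices and the colors, the entry is determined by the formulas that $(i,j)$ satisfies. Hence the outputs on the two graphs have the same multiset of entries. ∎

Thus a universal model of this kind must use diagrams with linearly many boxes outside the first row, and the corresponding designs have size $2^{\Omega(n)}$.

Our proof treats inputs of order two, whereas Sannai et al. (2021) also consider tensors of higher order. We leave that case open.

**Conjecture 1.** For every $\ell$ there are $k$ and $r$ such that every tensor of order $\ell$ has a vertex $k$-coloring after which $r$-WL identifies it.

## 7 Conclusion

We asked how much symmetry a Reynolds network must break in order to be universal for graphs. The number of marked vertices must grow linearly, but the number of colors can be an absolute constant. The reason is that a suitable coloring with boundedly many colors lowers the Weisfeiler–Leman dimension of any graph to at most two. This gives a version of the dimension-independence sought by Sannai et al. (2021), with the rows of a Young diagram in place of input variables. The least possible number of colors and the case of hypergraphs remain open.

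## Appendix A: Proof of Lemma 9

The conditions on $y$ and on $z$ are independent of each other, so we construct the two maps separately.

### A.1 Narrow nodes

For a narrow node with block size $b$, put $L=\lfloor18\sqrt b\rfloor\ge17\sqrt b$. Since $17^{64}>2^{258}=M$, we have $L^{64}\ge Mb^{32}\ge m$. So the blocks can be given distinct labels in $\{0,\dots,L-1\}^{64}$.

We treat the $64$ coordinates separately. Fix one of them, so that each block has a label $\lambda\in\{0,\dots,L-1\}$. Call a map $U\to\{0,\dots,127\}$ *good* if, in every narrow node contained in $U$, blocks with different labels have different sums. It suffices to prove the following claim and apply it to $U=\Omega$.

> For every nonempty $U\subseteq\Omega$, the total sums of the good maps on $U$ include all integers in an interval $[s,s']$, where $s,s'\in\mathbb Z$ and $s'-s\ge126\sqrt{|U|}$.

We use induction on $|U|$. The case $|U|=1$ is clear. If $|U|\ge2$ and $U$ is not a narrow node, partition $U$ into the maximal narrow nodes it contains and single points. The intervals for these pieces add, and $\sum_i\sqrt{n_i}\ge\sqrt{\sum_in_i}$.

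Let $U$ be a narrow node with blocks $B_1,\dots,B_m$ and labels $\lambda_1,\dots,\lambda_m$. Every other node contained in $U$ lies in a block. By induction, $B_i$ has an interval $I_i$ of length $h=\lceil126\sqrt b\rceil$. Let $s_i^0$ be the least element of $I_i$ that is congruent to $2\lambda_i$ modulo $2L$. Consider the block sums
$$s_i=s_i^0+t+e_i,\qquad t\in\{0,\dots,h-2L\},\quad e_i\in\{0,1\},$$
where $t$ is common to all blocks.

Each $s_i$ lies in $I_i$, so it is attained by a good map on $B_i$. The residue of $s_i-t$ modulo $2L$ determines $\lambda_i$. Hence blocks with different labels have different sums, and the union of these maps is good on $U$.

The total is $\sum_is_i^0+mt+\sum_ie_i$. As $t$ and the $e_i$ vary, it covers an interval of length at least
$$m(h-2L)\ge90\,m\sqrt b\ge126\sqrt{mb},$$
because $m\ge2$ and $90\sqrt2>126$. This proves the claim.

### A.2 Wide nodes

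For nonempty $U\subseteq\Omega$, let $\mathcal G(U)$ be the set of maps $z:U\to\{0,1\}^{256}$ that pass the tests of all wide nodes contained in $U$. Call $w\in U$ *free* for $z\in\mathcal G(U)$ if all $q$ maps that agree with $z$ outside $w$ lie in $\mathcal G(U)$. We prove the following claim by induction on $|U|$.

> The set $\mathcal G(U)$ is nonempty. Each $w\in U$ is free for at least a fraction $1-\sum_Oq/|O|$ of its members, where $O$ runs over the wide nodes with $w\in O\subseteq U$.

The nodes in this sum are nested. Their sizes are at least $M$ and at least double at each step. So the fraction is always at least $1-2q/M=1/2$.

The claim is clear for one point. If $U$ is not a wide node, then $\mathcal G(U)$ is a product over the maximal wide nodes in $U$ and the remaining points, and the claim follows.

Let $U$ be a wide node, and choose $z$ uniformly from $\mathcal P=\prod_B\mathcal G(B)$, where $B$ runs over the blocks of $U$. Fix a test $f$ of $U$. Choose $s\ge|U|^{1/16}$ points $w_1,\dots,w_s$ of its support that lie in different blocks. The events that $w_i$ is free for the restriction of $z$ to its block are independent, and each has probability at least $1/2$. By Hoeffding's inequality, the number $t$ of free points among the $w_i$ is less than $s/4$ with probability at most $e^{-s/8}$.

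Condition on the values of $z$ outside $\{w_1,\dots,w_s\}$. This determines which $w_i$ are free. Condition also on the values at the $w_i$ that are not free. The values at the $t$ free points are then independent and uniform on $\{0,1\}^{256}$.

By the Littlewood–Offord lemma (Erdős, 1945), a sum of $t\ge1$ independent uniform bits with nonzero real coefficients takes any given value with probability at most $\binom t{\lfloor t/2\rfloor}2^{-t}\le t^{-1/2}$. The $256$ coordinates are independent, so $z$ fails $f$ with conditional probability at most $t^{-128}$.

Put $x=|U|^{1/16}\ge2^{16}$. By the union bound, $z$ fails some test of $U$ with probability at most
$$|U|^6\Big(e^{-x/8}+(x/4)^{-128}\Big)=\frac1{|U|}\Big(x^{112}e^{-x/8}+\frac q{|U|}\Big)\le\frac1{|U|}.$$
Here we used $x^{112}e^{-x/8}\le1/2$ and $q/|U|\le1/4$. Thus $\mathcal G(U)$ is obtained from $\mathcal P$ by deleting at most $|\mathcal P|/|U|$ maps. In particular, it is nonempty.

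Finally, fix $w\in U$. The members of $\mathcal P$ for which $w$ is free in its block split into groups of $q$ maps that agree outside $w$. If no member of a group is deleted, then $w$ is free in $U$ for every member of that group. Each deleted map affects at most one group. So the fraction for which $w$ is free decreases by at most $q/|U|$. This completes the induction, and the case $U=\Omega$ gives the required map $z$. ∎

## Appendix B: Proof of Theorem 12

Enlarge the compact set $K$ so that it is $S_n$-invariant. Let $Q$ be the quotient of $K\times[n]^2$ by the simultaneous action of $S_n$. This is a compact Hausdorff space. Each channel of a continuous equivariant map $F$ defines a continuous function $(X,i,j)\mapsto F(X)_{ij}$ on $Q$. In particular, every base network with one output channel defines the continuous function
$$\varphi_{\mathcal N}(X,i,j)=\frac1{k^n}\sum_{d\in[k]^n}\mathcal N(X,d)_{ij}.$$

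We show that these functions separate the points of $Q$. Let $(X,i,j)$ and $(X',i',j')$ lie in different orbits. Add to $X$ two diagonal $0/1$ channels that mark $i$ and $j$, and apply Theorem 5. Combine the resulting coloring and the two marks into one coloring $c$ with $4\cdot2^{704}=k$ colors.

The three components of a color can be recovered by entrywise functions. Hence there is a term whose value on a $k$-colored graph $(Y,d)$ is $J$ if $(Y,d)\cong(X,c)$ and $0$ otherwise. Multiply it on the left by the matrix of the first mark and on the right by the matrix of the second. The resulting term $T$ satisfies
$$T(Y,d)_{uv}=\begin{cases}1&\text{if some isomorphism }(X,c)\to(Y,d)\text{ sends }(i,j)\text{ to }(u,v),\\0&\text{otherwise.}\end{cases}$$

When $T$ is evaluated on the graphs $(X,d)$ and $(X',d)$ with $d\in[k]^n$, each of its entrywise functions receives only finitely many arguments. Replace each function by a ReLU MLP that agrees with it on those arguments. This gives a base network $\mathcal N$ with
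$$\varphi_{\mathcal N}(X,i,j)\ge k^{-n},\qquad\varphi_{\mathcal N}(X',i',j')=0.$$

By the Stone–Weierstrass theorem, each channel of $F$ is uniformly approximated on $Q$ by a polynomial in finitely many functions $\varphi_{\mathcal N}$. Collect the base networks involved into one tuple. Choose an MLP $\mathcal M$ that approximates these polynomials on the compact range of the averaged tuple. The resulting equivariant ReyNet approximates $F$ on $K$.

For a continuous invariant map $f$, apply this result to the equivariant map given by $F(X)_{ij}=f(X)$, and take the mean over $(i,j)$. ∎
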